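# A short proof of exponential convergence for nested sampling in discrete stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Ta, Mai, Bastin and L'Ecuyer (2021) analyzed the *sample average approximation* (SAA) of a two-stage stochastic program whose recourse constraints are estimated by an inner simulation in each scenario. Their main theorem says that the probability of an inaccurate answer decays exponentially in the sample sizes. We give a short proof from the inequalities of Chernoff, Hoeffding and Markov. It assumes finite decision sets, bounded recourse costs (also when a sampled recourse problem is infeasible), strictly feasible optimal solutions, and moment generating functions that are finite near zero. The proof bounds the *fraction* of scenarios in which the inner simulation errs. This eliminates the original covering argument and the two assumptions behind it, and it allows any dependence between the inner samples of different scenarios. Under stagewise versions of the assumptions, the same argument removes the logarithmic terms from the multistage bound. For independent or common inner samples, we also obtain consistency with probability one.

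**Keywords** Sample average approximation · nested sampling · expected value constraints · large deviations · multistage stochastic program

## 1 Introduction

### 1.1 Motivation and Problem Formulation

In many planning problems, an initial decision can be revised once a better forecast arrives, and the revised decision must meet a service requirement that can only be checked by simulation. Call center staffing is a typical case. Ta, Mai, Bastin and L'Ecuyer (2021), cited below as TMBL, model the two-stage situation as

$$
(\mathbf P)\qquad
\begin{cases}
\min_{x\in X}\ f(x)=f^1(x)+\mathbb E_\xi[Q(x,\xi)]\quad\text{subject to } h(x):=\mathbb E_\omega[H(x,\omega)]\ge0,\\[2pt]
Q(x,\xi)=\min\{f^2(x,y,\xi): y\in Y,\ g(y,\xi):=\mathbb E_w[G(y,\xi,w)]\ge0\}.
\end{cases}
$$

All functions are measurable. The vectors $H$ and $G$ have $J$ and $K$ components and are integrable in $\omega$ and $w$, respectively. Vector inequalities, strict or not, are componentwise. We write $v^*$ for the optimal value and $X^*$ for the set of optimal solutions.

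### 1.2 The SAA with Nested Sampling

Let $\omega_1,\omega_2,\dots$ be i.i.d. copies of $\omega$, and let the scenarios $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$. Scenario $n$ has a *stream* $W_n=(w_{n,1},w_{n,2},\dots)$ of i.i.d. copies of $w$, independent of $\xi_n$. Different streams may be independent, identical, or dependent in any other way. Put

$$
\hat h_l(x)=\frac1l\sum_{i=1}^lH(x,\omega_i),\qquad
\hat g_{n,m}(y)=\frac1m\sum_{i=1}^mG(y,\xi_n,w_{n,i}).
$$

Fix positive integers $L,N,M$ and inner sample sizes $M_1,\dots,M_N\ge M$. The $M_n$ may be random. If they are deterministic, one can take $M=\min_nM_n$. The SAA is

$$
(\hat{\mathbf P})\qquad
\begin{cases}
\min_{x\in X}\ \hat f(x)=f^1(x)+\frac1N\sum_{n=1}^N\hat Q_n(x)\quad\text{subject to }\hat h_L(x)\ge0,\\[2pt]
\hat Q_n(x)=\min\{f^2(x,y,\xi_n):y\in Y,\ \hat g_{n,M_n}(y)\ge0\},
\end{cases}
$$

with optimal value $\hat v$ and set of optimal solutions $\hat X$. If a sampled recourse problem is infeasible, $\hat Q_n(x)$ is a bounded penalty. The proofs in TMBL also treat $\hat Q_n$ as bounded, and Example 1 shows that their theorem needs this.

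We call the SAA **$\varepsilon$-accurate** if $\hat X\ne\emptyset$, $|\hat v-v^*|\le\varepsilon$, and every $\hat x\in\hat X$ is feasible for $(\mathbf P)$ with $|f(\hat x)-v^*|\le\varepsilon$.

### 1.3 Connection with Related Literature

Exponential convergence of the SAA over a finite decision set is classical (Kleywegt et al., 2002). Single-stage problems with simulated constraints were treated by Atlason et al. (2004) and Wang and Ahmed (2008). Our two lemmas are standard arguments of this kind, and we prove them in full. Using an inner sample to compare a conditional mean with a threshold is also a familiar problem in nested simulation (Lee and Glynn, 1999).

Hu et al. (2020) and Şen et al. (2026) give high-probability bounds for nested SAA with Lipschitz outer functions. These do not apply here, because the recourse value is discontinuous in the estimated constraints. For independent inner samples, Rainforth et al. (2018) derive a form of almost sure convergence from the vanishing of the expected inner error. Our consistency proof uses a related idea.

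The only proof we know of the theorem for $(\hat{\mathbf P})$ is that of TMBL. The difficulty is that the inner convergence rate can be arbitrarily poor for some scenarios. TMBL set aside a set of such scenarios with small probability and control its empirical frequency by Hoeffding's inequality. We keep this idea, and their separation of outer from inner sampling error.

They then show that, with high probability, *all* the remaining scenarios are solved correctly. Their Theorem 3 does so by covering the scenario space with finitely many cells, comparing each scenario with a representative point, bounding a random modulus of continuity, and summing over the distinct values of $M_n$. This requires a covering condition and a bound on the number of those values (their Assumptions 4 and 5). Their Theorem 4 avoids both conditions through a union bound, which costs a factor $N$.

### 1.4 Our Results

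Since $\hat f$ is an average of bounded terms, it suffices that *most* scenarios be solved correctly. If each of $N$ events has probability at most $p$, then by Markov's inequality

$$
\mathbb P[\text{more than }\eta N\text{ of them occur}]\le p/\eta. \tag{1}
$$

This bound does not involve $N$ and needs no independence. It is elementary and well known. Our contribution is to observe that it can replace the whole covering argument.

The result is Theorem 2. It gives the conclusions of Theorems 3, 4 and 5 of TMBL, with no factor $N$, under Assumptions 1–3 below. These are their first three assumptions, with the penalty and the meaning of strict feasibility made explicit.

Section 2 bounds the SAA error pathwise and deduces consistency under stationary sampling. Section 3 proves the main theorem from the pathwise bound, without using consistency. Section 4 treats more than two stages, Section 5 returns to staffing, and Section 6 concludes.

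## 2 Consistency of the SAA estimators

**Assumption 1** *The sets $X$ and $Y$ are finite. There is an $a>0$ such that, for almost every $\xi$, the recourse problem is feasible and $|f^2(x,y,\xi)|\le a$ for all $x,y$. The penalty also lies in $[-a,a]$.*

Any bounded penalty is covered by enlarging $a$.

**Assumption 2** *Some $x^*\in X^*$ satisfies $h(x^*)>0$. For every $x\in X$ and almost every $\xi$, some optimal recourse decision $y$ satisfies $g(y,\xi)>0$.*

TMBL write these conditions with "$\ne0$". Their accompanying text and the proof of their Lemma 2 use this to mean that no component is active. Both this reading and the bounded penalty are needed.

*Example 1* Let $X$ be a singleton, $f^1=0$ and $H=1$. Let all scenarios share one standard normal stream, with $M_n=M$ and sample mean $\bar w_M$.

(a) Take $Y=\{0,1\}$, $f^2=y$, $G(0,\xi,w)=(1,w)$ and $G(1,\xi,w)=(1,1)$. The optimal decision $y=0$ has the nonzero constraint vector $(1,0)$, and $v^*=0$. Yet $\hat v=1$ with probability $1/2$ for all sample sizes.

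(b) Take $Y=\{0\}$, $f^2=0$ and $G=\xi+w$, with $\xi$ uniform on $(0,1)$. All five assumptions of TMBL hold. For $M=N$, some sampled recourse problem is infeasible exactly when $\sqrt N\bar w_N<-\sqrt N\min_{n\le N}\xi_n$. The left side is standard normal and the right side tends to $0$ in probability. An infinite penalty would therefore give $\mathbb P[\hat v=\infty]\to1/2$. ∎

Let $A$ be a finite set and $\gamma$ a vector-valued function on $A$. We say that an estimate $\hat\gamma$ of $\gamma$ has a **sign error** if, for some $y\in A$ and some component $k$,

$$
\gamma_k(y)\ne0\quad\text{and}\quad\gamma_k(y)\,\hat\gamma_k(y)\le0 .
$$

**Lemma 1** *Suppose that the problem $q=\min\{c(y):y\in A,\ \gamma(y)\ge0\}$ has an optimal solution $y^*$ with $\gamma(y^*)>0$. Suppose that $\hat\gamma$ has no sign error and that $|\hat c-c|\le d$ on $A$. Then the problem $\hat q=\min\{\hat c(y):y\in A,\ \hat\gamma(y)\ge0\}$ is feasible and $|\hat q-q|\le d$. Each of its optimal solutions $\hat y$ satisfies $\gamma(\hat y)\ge0$ and $0\le c(\hat y)-q\le2d$.*

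*Proof* Negative components of $\gamma$ have negative estimates, so every point feasible for the second problem is feasible for the first. Positive components have positive estimates, so $y^*$ is feasible for the second problem. Hence

$$
q\le c(\hat y)\le\hat q+d\le\hat c(y^*)+d\le q+2d. \qquad\square \tag{2}
$$

Let $B_n(M)$ be the indicator that $\hat g_{n,m}$, as an estimate of $g(\cdot,\xi_n)$, has a sign error for some $m\ge M$. Let $B_0(L)$ be the indicator that $\hat h_l$ has a sign error for some $l\ge L$. Put

$$
\Delta=\max_{x\in X}|\hat f(x)-f(x)|,\qquad
D_N=\max_{x\in X}\Big|\frac1N\sum_{n=1}^NQ(x,\xi_n)-\mathbb E_\xi[Q(x,\xi)]\Big|.
$$

We ignore the null event on which some $\xi_n$ violates the assumptions. If $B_n(M)=0$, Lemma 1 with $d=0$ gives $\hat Q_n(x)=Q(x,\xi_n)$ for every $x$. Otherwise these values differ by at most $2a$. Therefore

$$
\Delta\le D_N+\frac{2a}N\sum_{n=1}^NB_n(M). \tag{3}
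$$

Applying Lemma 1 to the first stage, with $d=\Delta$, gives

$$
B_0(L)=0\ \text{ and }\ \Delta\le\varepsilon/2\quad\Longrightarrow\quad\text{the SAA is }\varepsilon\text{-accurate}. \tag{4}
$$

Finally, fix $\varepsilon_0>0$ smaller than each of the finitely many positive values of $f(x)-v^*$. An $\varepsilon_0$-accurate SAA satisfies $\emptyset\ne\hat X\subseteq X^*$.

For consistency we use Birkhoff's ergodic theorem (Durrett, 2019, Chapter 6): the averages of a bounded stationary sequence converge with probability one (w.p.1), and the limit has the same expectation as the first term.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold and that $(\xi_n,W_n)_{n\ge1}$ is stationary. This includes independent streams and a common stream, drawn independently of the scenarios. Then for each $\varepsilon>0$, w.p.1, there are $L_0,N_0,M_0$ such that whenever $L\ge L_0$, $N\ge N_0$ and $\min_nM_n\ge M_0$,*

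$$
\Delta\le\varepsilon,\qquad|\hat v-v^*|\le\varepsilon,\qquad\emptyset\ne\hat X\subseteq X^*.
$$

*Proof* We may assume $\varepsilon\le\varepsilon_0$. By the strong law of large numbers, w.p.1, $D_N\to0$ and $B_0(L)=0$ for large $L$. The same law, conditionally on $\xi_1$, gives $B_1(M)\to0$ w.p.1, so $\mathbb E[B_1(M)]\to0$.

By the ergodic theorem, $N^{-1}\sum_{n\le N}B_n(M)$ converges w.p.1 to some $\beta(M)\ge0$ with mean $\mathbb E[B_1(M)]$. Thus $\inf_M\beta(M)=0$ w.p.1. Choose $M_0$ with $2a\beta(M_0)<\varepsilon/2$. Then (3), with $M=M_0$, gives $\Delta\le\varepsilon/2$ for all large $N$, and (4) applies. □

This recovers Theorems 1 and 2 of TMBL for both sampling schemes that they name. Unlike the main theorem, it fails under arbitrary dependence.

*Example 2* Take $X$, $f^1$ and $H$ as in Example 1, with $Y=\{0,1\}$, $f^2=y$, $G(0,\xi,w)=1+w$, $G(1,\xi,w)=1$ and $M_n=M$. Then $v^*=0$. Let the scenarios in each block $2^{i-1}<n\le2^i$ share a standard normal stream, independently across blocks. By the second Borel–Cantelli lemma, w.p.1, for every $M$ there are infinitely many blocks with $\bar w_M<-1$. For each such block, $\hat v\ge1/2$ at $N=2^i$. ∎

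## 3 Convergence of large-deviation probabilities

We use Hoeffding's (1963) inequality in the following form. If $\bar Z$ is the average of $N$ i.i.d. variables with values in an interval of length $c>0$, then for $\eta>0$,

$$
\mathbb P[\bar Z-\mathbb E\bar Z>c\eta]\le e^{-2\eta^2N},\qquad
\mathbb P[\bar Z-\mathbb E\bar Z<-c\eta]\le e^{-2\eta^2N}. \tag{5}
$$

**Assumption 3** *For all $x\in X$, all $y\in Y$ and almost every $\xi$, each component of $H(x,\omega)$ and of $G(y,\xi,w)$ has a finite moment generating function in a neighborhood of zero.*

The neighborhood may depend on $\xi$, and no moment bound uniform in $\xi$ is required. The next lemma is the bound of Chernoff (1952).

**Lemma 2** *Under Assumptions 1 and 3, there is a measurable function $\rho$, with $0\le\rho(\xi)<1$ for almost every $\xi$, and a constant $\rho_0\in(0,1)$, such that*

$$
\mathbb E[B_n(M)\mid\xi_n]\le K|Y|\,\frac{\rho(\xi_n)^M}{1-\rho(\xi_n)},\qquad
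\mathbb E[B_0(L)]\le J|X|\,\frac{\rho_0^L}{1-\rho_0}.
$$

*Proof* Fix $\xi$ and a pair $(y,k)$ with $g_k(y,\xi)\ne0$. Put $Z=g_k(y,\xi)G_k(y,\xi,w)$ and $\varphi(s)=\mathbb E_w[e^{-sZ}]$. The function $\varphi$ is finite near $0$, with $\varphi(0)=1$ and $\varphi'(0)=-g_k(y,\xi)^2<0$. Hence its infimum $r$ over rational $s\ge0$ is less than $1$.

A sign error at $(y,k)$ with sample size $m$ means that $Z_1+\dots+Z_m\le0$, where the $Z_i$ are i.i.d. copies of $Z$. For every $s\ge0$, this has probability at most $\mathbb E[e^{-s(Z_1+\dots+Z_m)}]=\varphi(s)^m$. Its probability is therefore at most $r^m$.

Let $\rho(\xi)$ be the largest $r$ over these pairs $(y,k)$, or $0$ if there is none. It is measurable because the infima are countable. Summing over $(y,k)$ and $m\ge M$ gives the first bound. The same argument with $H$ in place of $G$ gives the second. □

**Theorem 2** *Suppose that Assumptions 1–3 hold. There are positive constants $C_0,C_1,C_2,b_0$, and for each $\varepsilon>0$ positive constants $b_1(\varepsilon),b_2(\varepsilon)$, such that*

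$$
\mathbb P[\text{the SAA is not }\varepsilon\text{-accurate}]\le C_0e^{-b_0L}+C_1e^{-b_1(\varepsilon)N}+C_2e^{-b_2(\varepsilon)M} \tag{6}
$$

*for all $L,N,M$, all $M_1,\dots,M_N\ge M$, and any dependence between the streams. In particular, the right side bounds both $\mathbb P[|\hat v-v^*|>\varepsilon]$ and $\mathbb P[\exists\,\hat x\in\hat X:|f(\hat x)-v^*|>\varepsilon]$. For $\varepsilon=\varepsilon_0$, it bounds $1-\mathbb P[\emptyset\ne\hat X\subseteq X^*]$.*

*Proof* Put $\eta=\varepsilon/(16a)$. Since $\rho(\xi)<1$ w.p.1, there is a $\theta\in(0,1)$ with $\mathbb P[\rho(\xi)>\theta]\le\eta$. Call scenario $n$ *hard* if $\rho(\xi_n)>\theta$, and *easy* otherwise. Consider three events.

1. $D_N>2a\eta$. By (5), this has probability at most $2|X|e^{-2\eta^2N}$.
2. More than $2\eta N$ scenarios are hard. By (5), this has probability at most $e^{-2\eta^2N}$.
3. More than $\eta N$ scenarios are easy and have $B_n(M)=1$. By Lemma 2, a given scenario has both properties with probability at most $p=K|Y|\theta^M/(1-\theta)$. By (1), the event has probability at most $p/\eta$.

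If none of them occurs, (3) gives $\Delta\le2a\eta+2a(2\eta+\eta)=\varepsilon/2$. By (4) and Lemma 2, the probability in (6) is thus at most

$$
\frac{J|X|}{1-\rho_0}\,\rho_0^L+(2|X|+1)\,e^{-2\eta^2N}+\frac{K|Y|}{\eta(1-\theta)}\,\theta^M. \tag{7}
$$

This has the required form, except that the last prefactor, say $C$, depends on $\varepsilon$. Choose $\lambda\in(0,1]$ with $C^\lambda\le2$. Since a probability is at most $1$, the last term may be replaced by $\min(1,C\theta^M)\le(C\theta^M)^\lambda\le2\theta^{\lambda M}$. □

*Remark 1* Theorem 2 needs the second part of Assumption 2 only at $x=x^*$. Under that weaker condition, $B_n(M)=0$ still makes the sampled recourse set a nonempty subset of the true one. Then $\hat Q_n(x)\ge Q(x,\xi_n)$ for all $x$, with equality at $x^*$. So the right side of (3) still bounds $f(x)-\hat f(x)$ for every $x$, as well as $\hat f(x^*)-f(x^*)$. These are the only bounds on the objective used in (2).

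**Corollary 1 (Sample size estimates)** *Under Assumptions 1–3, let $\eta$ and $\theta$ correspond to $\varepsilon=\varepsilon_0$, and let $\delta\in(0,1)$. Then $\mathbb P[\emptyset\ne\hat X\subseteq X^*]\ge1-\delta$ if*

$$
L\ge\frac{\ln\frac{3J|X|}{(1-\rho_0)\delta}}{\ln(1/\rho_0)},\qquad
N\ge\frac{\ln\frac{6|X|+3}{\delta}}{2\eta^2},\qquad
M\ge\frac{\ln\frac{3K|Y|}{\eta(1-\theta)\delta}}{\ln(1/\theta)}.
$$

*Proof* Each term of (7) is at most $\delta/3$. □

These estimates use Chernoff rates in place of the variances in Corollary 1 of TMBL. The condition on $M$ does not involve $N$.

## 4 Extension to a Multistage Setting

Let $\xi^t$ be the information accumulated up to stage $t=1,\dots,T$, with $\xi^1$ deterministic. Write $z^t=(x^1,\dots,x^t)\in\mathcal Z^t=X^1\times\dots\times X^t$ for the decision history. Set $Q^{T+1}=0$ and

$$
\begin{aligned}
F^t(z^t,\xi^t)&=f^t(z^t,\xi^t)+\mathbb E[Q^{t+1}(z^t,\xi^{t+1})\mid\xi^t],\\
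Q^t(z^{t-1},\xi^t)&=\min\{F^t(z^t,\xi^t):x^t\in X^t,\ g^t(z^t,\xi^t):=\mathbb E_{w^t}[G^t(z^t,\xi^t,w^t)]\ge0\}.
\end{aligned}
$$

Dependence on the whole history also covers distributions that depend on earlier decisions: take for $\xi^t$ and $w^t$ the random numbers that drive the simulation.

The SAA uses a scenario tree. The children $u1,u2,\dots$ of a node $u$ receive i.i.d. scenarios from the conditional law given $\xi_u$, with fresh randomness at each node. A node $u$ of stage $t$ also has a stream of i.i.d. copies of $w^t$, independent of $\xi_u$. We obtain $\hat F_u$ and $\hat Q_u$ recursively, by averaging over the first $N_u$ children and the first $M_u$ terms of the stream. An infeasible sampled problem at a stage $t\ge2$ receives a penalty. Accuracy refers to the problem at the root.

**Assumption 4** *The sets $X^t$ are finite, and the costs $f^t$ and the penalties are uniformly bounded. For every $t$, every $z^{t-1}$ and almost every $\xi^t$, the stage-$t$ problem has an optimal solution with $g^t>0$.*

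This is the stagewise version of Assumptions 1 and 2. By backward induction, all true and sampled optimal values at stages $t\ge2$ lie in a fixed interval $[-a,a]$.

For a node $u$ of stage $t$, let $B_u(m)$ indicate a sign error in the estimate of $g^t(\cdot,\xi_u)$ at some sample size at least $m$. Put

$$
\begin{aligned}
\Delta_u&=\max_{z\in\mathcal Z^t}|\hat F_u(z)-F^t(z,\xi_u)|,\\
D_u(N)&=\max_{z\in\mathcal Z^t}\Big|\frac1N\sum_{n=1}^NQ^{t+1}(z,\xi_{un})-\mathbb E[Q^{t+1}(z,\xi^{t+1})\mid\xi^t=\xi_u]\Big|\qquad(t<T).
\end{aligned}
$$

Then $\Delta_u=0$ at stage $T$. At the root, $\Delta_u$ is the first-stage error $\Delta$, and (4) still holds, with the root's indicator in place of $B_0(L)$. By Lemma 1, the true and sampled optimal values at a child $un$ differ by at most $\Delta_{un}+2aB_{un}(M_{un})$. Hence

$$
\Delta_u\le D_u(N_u)+\frac1{N_u}\sum_{n=1}^{N_u}\big(\Delta_{un}+2aB_{un}(M_{un})\big). \tag{8}
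$$

### 4.1 Consistency of the SAA

**Theorem 3** *Suppose that Assumption 4 holds. Suppose that the streams are independent of the scenario tree and across stages, and that within each stage they are either independent or identical. Then for each $\varepsilon>0$, w.p.1, there is a $k$ such that $\Delta\le\varepsilon$, $|\hat v-v^*|\le\varepsilon$ and $\emptyset\ne\hat X\subseteq X^*$ whenever all $N_u$ and $M_u$ are at least $k$.*

*Proof* Put $V_u(k)=0$ at stage $T$. At earlier stages, put

$$
V_u(k)=\sup_{N\ge k}\Big\{D_u(N)+\frac1N\sum_{n=1}^NR_{un}(k)\Big\},\qquad R_{un}(k)=V_{un}(k)+2aB_{un}(k).
$$

The variables $V_u(k)$ are at most $4aT$ and are nonincreasing in $k$. By (8), $\Delta_u\le V_u(k)$ when all sample sizes are at least $k$.

We show by backward induction that $V_u(k)\to0$ w.p.1. The strong law gives $B_u(k)\to0$ at every node and $D_u(N)\to0$ at every node before stage $T$, w.p.1. If the claim holds for the children of $u$, bounded convergence gives $\mathbb E[R_{u1}(j)]\to0$ as $j\to\infty$.

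For fixed $j$, the sequence $(R_{un}(j))_{n\ge1}$ is exchangeable, hence stationary. Its averages converge w.p.1 to some $\beta(j)$ with mean $\mathbb E[R_{u1}(j)]$. By monotonicity, $\lim_kV_u(k)\le\inf_j\beta(j)=0$ w.p.1, which completes the induction. Now apply (4) at the root, with tolerance $\min(\varepsilon,\varepsilon_0)$. □

### 4.2 Large-Deviation Properties

As in TMBL, let every node of stage $t-1$ have the same deterministic number $N^{(t)}$ of children. Let $M_u\ge M^{(t)}$ at stage $t$, with $M^{(t)}$ deterministic. The dependence between streams is again arbitrary.

**Theorem 4** *Suppose that Assumption 4 holds. Suppose also that, for all $t$ and $z^t$ and almost every $\xi^t$, each component of $G^t(z^t,\xi^t,w^t)$ has a finite moment generating function near zero. For each $\varepsilon>0$ there are $C,b>0$, independent of the sample sizes, such that the SAA is $\varepsilon$-accurate and $\Delta\le\varepsilon/2$, except with probability at most*

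$$
C\sum_{t=2}^Te^{-bN^{(t)}}+C\sum_{t=1}^Te^{-bM^{(t)}}. \tag{9}
$$

*Proof* Write $\langle\cdot\rangle_t$ for the average over the sampled nodes of stage $t$. Iterating (8) gives

$$
\Delta\le\sum_{t=2}^T\Big(\big\langle D_u(N^{(t)})\big\rangle_{t-1}+2a\big\langle B_u(M^{(t)})\big\rangle_t\Big). \tag{10}
$$

Put $\eta=\varepsilon/(20aT)$. The proof of Lemma 2, with $\mathcal Z^t$ in place of $Y$, gives a rate $\rho^t(\xi^t)<1$ at each stage. Choose $\theta\in(0,1)$ with $\mathbb P[\rho^t(\xi^t)>\theta]\le\eta$ for all $t\ge2$, and define hard and easy nodes as before. For each $t\ge2$, consider three events.

1. More than a fraction $\eta$ of the nodes of stage $t-1$ have $D_u(N^{(t)})>2a\eta$. By (5) conditionally on $\xi_u$, followed by (1), this has probability at most $2|\mathcal Z^{t-1}|e^{-2\eta^2N^{(t)}}/\eta$.
2. More than a fraction $2\eta$ of the nodes of stage $t$ are hard. The hard fraction is an average of $N^{(2)}$ i.i.d. variables in $[0,1]$ with mean at most $\eta$, one for each subtree rooted at stage 2. By (5), the event has probability at most $e^{-2\eta^2N^{(2)}}$.
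3. More than a fraction $\eta$ of the nodes of stage $t$ are easy and have $B_u(M^{(t)})=1$. By Lemma 2 and (1), this has probability at most $K_t|\mathcal Z^t|\theta^{M^{(t)}}/(\eta(1-\theta))$, where $K_t$ is the number of components of $G^t$.

Suppose that none of these events occurs. Since $D_u\le2a$ always, each summand in (10) is at most $4a\eta+6a\eta$, so $\Delta\le\varepsilon/2$. By Lemma 2, the root's indicator equals $1$ with probability exponentially small in $M^{(1)}$. Adding these probabilities and using (4) proves (9). □

The multistage bound sketched in Section 4.2 of TMBL has additional sums of terms $\ln N^{(s)}$ in its exponents. Theorem 4 shows that they can all be dropped.

## 5 Illustration with the staffing problem

In the call center model of TMBL, each second-stage constraint requires a service level $\mathcal S_k$ to reach a target $l_k$ with probability at least $1-\pi_k$. Thus

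$$
G_k(y,\xi,w)=\mathbb I[\mathcal S_k(y,\xi,w)\ge l_k]-(1-\pi_k).
$$

TMBL point out that their covering condition may fail for this model, so they rely on the bound with the extra factor $N$. But $G_k$ is bounded, so Assumption 3 holds automatically. Whenever the model satisfies Assumptions 1 and 2, Theorem 2 therefore gives the stronger bound (6). This remains true if further replications are allocated adaptively, provided that every scenario receives at least $M$.

## 6 Conclusion

For finite decision sets with bounded costs and penalties and strictly feasible optima, the inner simulation contributes an error of at most a constant times the fraction of scenarios with a sign error. When the moment generating functions are finite near zero, Hoeffding's inequality bounds the fraction of hard scenarios, and Markov's inequality bounds the fraction that are easy but have a sign error. This proves the exponential convergence theorem of TMBL without their covering argument, and the same steps give the multistage bound.
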